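# Optimal Finite-Horizon Tests for Hard Scaled Relative Graphs of Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Scaled Relative Graphs* (SRGs) carry Nyquist-type reasoning over to nonlinear feedback loops. Unstable components call for the *hard* SRG, whose definition involves experiments of unbounded length. We determine how long these experiments have to be. The results cover square systems, possibly nonlinear, time-varying and unstable, that have a coprime factorization with a pointwise Lipschitz bound and a known exponential memory bound. We find in closed form the critical horizon beyond which a minimum gain certifies stability, or a prescribed margin. A first-order filter is the worst case. When the soft minimum gain is also known, a shorter horizon, again optimal, decides the minimum-phase property. Together with the soft SRG, this gives the closed hyperbolic convex hull of the hard SRG exactly. Without the soft SRG, horizon $T$ gives this hull up to chordal distance $O(1/T)$, with the best constant. For nonlinear systems, the tests range over all operating points.

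## I. Introduction

The Nyquist criterion for *Linear Time-Invariant* (LTI) systems is necessary and sufficient, and it can be applied to measurements without fitting a model. Both properties are hard to retain for nonlinear systems.

The *Scaled Relative Graph* (SRG) [2] serves as a nonlinear Nyquist diagram [3]. Its original, *soft* form uses finite-energy trajectories only, and so it can miss unstable modes. For scalar LTI systems this can be repaired by counting encirclements [4]. In general one uses the *hard* SRG [5], which collects truncated trajectories of every length.

Krebbekx, Baron-Prada, Tóth and Das [1] computed the hard SRG of square LTI systems; see also [6]. It is an intersection of annuli. Each inner radius equals its soft value if a shifted system is minimum phase, and vanishes otherwise. In [1, Sec. IV-B] they ask for these radii to be obtained from input/output data, and identify the detection of non-minimum-phase zeros as the obstacle.

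Several results bear on this question. Nauta and Pates [7] compute SRGs from data for discrete-time LTI systems with a known bound on the lag. Soft and hard containment agree for positive-negative multipliers [8]. For nonlinear systems, the stability theorems based on the soft SRG use a homotopy to a stable loop [9], [10]. Finite-horizon approximations of gains and quadratic constraints of LTI systems are studied in [11], [12].

In this paper, we find exactly how much a finite-horizon minimum gain implies about the infinite horizon. Let $F$ be a square system, regular in the sense of Section II-B, whose incremental gain with time weight $e^{\lambda t}$ is at most $M$. Suppose that its minimum gain on all windows of length $T$ is at least $\rho M$, where $0<\rho<1$. Then $F$ has a causal, incrementally stable inverse whenever

$$\lambda T>\frac{\sqrt{1-\rho^2}}{2\rho}\arccos\rho .$$

If the soft minimum gain is also at least $\rho M$, and $F0=0$, then $\lambda T>(1-\rho)^2/(2\rho)$ suffices. Neither threshold can be lowered, for any $\rho$. We also obtain the optimal stability margin for each horizon, and nonlinear versions of the radius formulas of [1].

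Two ingredients have earlier sources. Averaging over shifted windows is used to localize spectra of band operators; the closest work of this kind is [13]. The operator $e^{-st}Ae^{st}$ goes back to Zadeh's frequency response of a time-varying system [14]. The exact constants come from combining these with a comparison lemma for vector-valued transfer functions (Lemma 4). An inversion argument then transfers them without loss to nonsmooth nonlinear systems.

Section II fixes the setting. Section III bounds the hard SRG from finite horizons, and Section IV gives the finite-horizon replacement for the encirclement count. Examples and conclusions follow in Sections V and VI. All proofs are collected in the appendix.

## II. Preliminaries

### A. Notation and Conventions

Signals are real and belong to $L_{2e}^p$, the locally square-integrable functions $[0,\infty)\to\mathbb R^p$. We write $u_\tau$ for the truncation of $u$ to $[0,\tau]$, and $\|u\|_\tau$ for its $L_2$ norm. Increments are $\Delta w=w_1-w_2$ and $\Delta Fw=Fw_1-Fw_2$. Quotients are formed only when the denominator is nonzero. The chordal distance on $\mathbb C_\infty=\mathbb C\cup\{\infty\}$ is

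$$d(z,z')=\frac{|z-z'|}{\sqrt{(1+|z|^2)(1+|z'|^2)}},$$

extended by continuity.

### B. Signals and Systems

A *system* is a causal map $F:L_{2e}^p\to L_{2e}^q$. It is *square* if $p=q$.

*1) Regularity.* We call $F$ *regular* if there are $h,C>0$ such that, whenever $w_1=w_2$ on $[0,t_0]$,

$$|(\Delta Fw)(t)|\le C\big(|\Delta w(t)|+\|\Delta w\|_t\big)\quad\text{for a.e. }t\le t_0+h. \tag{1}$$

By Grönwall's inequality, this covers $\dot x=f(t,x,w)$, $y=g(t,x,w)$ with $f,g$ Lipschitz in $(x,w)$, uniformly in $t$. Delays are regular, and so are sums and compositions of regular systems.

*2) Memory.* The weighted incremental gain is

$$\Gamma_\lambda(F)=\sup_{w_1,w_2,\tau}\frac{\|e^{\lambda t}\Delta Fw\|_\tau}{\|e^{\lambda t}\Delta w\|_\tau}.$$

For LTI systems it equals $\sup_{\operatorname{Re}s>-\lambda}\overline\sigma(F(s))$. A nonincreasing positive weight is a mixture of truncations, so

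$$\Gamma_\mu(F)\le\Gamma_\lambda(F)\quad\text{for all real }\mu\le\lambda. \tag{2}$$

From now on $\lambda>0$ is fixed.

*3) Minimum gains.* A triple $(w_1,w_2,\tau)$ is a *$T$-window* if $w_1(t)=w_2(t)$ for $t<\tau-T$. The two inputs thus reach a common operating point and then differ for at most $T$ time units.

The infimum of $\|\Delta Fw\|_\tau/\|\Delta w\|_\tau$ over all triples is the *hard* minimum gain $m(F)$. The infimum over $T$-windows is $m_T(F)$. The infimum of $\|\Delta Fw\|/\|\Delta w\|$ over $w_1,w_2\in L_2$ is the *soft* minimum gain $m_{\rm s}(F)$. Clearly $m\le m_T$ and $m\le m_{\rm s}$.

We call a square system *minimum phase* if $m(F)>0$. For stable rational $F$, this means that there are no zeros in the closed right half-plane or at infinity.

*4) Unstable systems.* These are handled through stable factors.

**Definition 1.** A *factorization* of a square system $P$ is a pair $(D,N)$ of regular square systems with finite $\Gamma_\lambda$ such that $D$ is onto, $N=PD$, $D0=N0=0$, and, for some $\kappa$,

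$$\|\Delta w\|_\tau\le\kappa\,\|(\Delta Dw,\Delta Nw)\|_\tau\quad\text{for all }w_1,w_2,\tau. \tag{3}$$

If $P$ is regular, $P0=0$ and $\Gamma_\lambda(P)<\infty$, take $(I,P)$ and $\kappa=1$. Every proper rational $P$ has a factorization. In a closed-loop experiment $u=w-Ky$, $y=Pu$, the natural factors are the maps $w\mapsto u$ and $w\mapsto y$. They satisfy (3) with $\kappa^2=1+\Gamma_0(K)^2$.

### C. Scaled Relative Graphs

A nonzero pair $\xi=(u,y)$ of vectors in a real Hilbert space defines the point

$$z(\xi)=\frac{\|y\|}{\|u\|}e^{j\angle(u,y)},\qquad \angle(u,y)\in[0,\pi],$$

with $z(\xi)=\infty$ if $u=0$. The hard SRG, $\mathrm{SRG}_e(P)$, consists of the points of all pairs $(\Delta u,\Delta Pu)_\tau$ and their conjugates. Using only $T$-windows gives the *window SRG*, $\mathrm{SRG}_T(P)$. Using untruncated increments with $u_i,Pu_i\in L_2$ gives the soft SRG.

The point $z(\xi)$ and the Gram matrix of $(u,y)$, normalized to trace one, determine each other homeomorphically. A conjugate-symmetric set is *hyperbolically convex* if the corresponding set of matrices is convex. This is the Beltrami–Klein description of [6], [15] in other coordinates. Let $\mathcal H(P)$ and $\mathcal H_T(P)$ be the closed hyperbolic convex hulls of $\mathrm{SRG}_e(P)$ and $\mathrm{SRG}_T(P)$.

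For $\alpha\in\mathbb R$, let $r_\alpha$ and $R_\alpha$ be the infimum and supremum of $|z-\alpha|$ over $\mathrm{SRG}_e(P)$. Let $r^{\rm s}_\alpha$ and $R^{\rm s}_\alpha$ be their soft counterparts. Separation of convex sets gives [6, Lemma 1]

$$\mathcal H(P)=\bigcap_{\alpha\in\mathbb R}\{z\in\mathbb C_\infty: r_\alpha\le|z-\alpha|\le R_\alpha\}. \tag{4}$$

For the LTI systems of [1], this is the closure of the hard SRG itself.

## III. The Hard SRG from Finite Horizons

### A. Bounding the Minimum Gain

Since $r_\alpha=m(P-\alpha I)$, we begin with the passage from $m_T$ to $m$. For $0\le r<\rho<1$, define

$$\Theta(\rho,r)=\frac{1+r}{2}\sqrt{\frac{1-\rho^2}{\rho^2-r^2}}\;\arccos\frac{\rho^2-r}{\rho(1-r)}. \tag{5}$$

The extremal systems will be the first-order filters

$$G_r(s)=\frac{r+\zeta(s)}{1+r\zeta(s)},\qquad \zeta(s)=\frac{s}{s+2\lambda},\qquad -1<r<1. \tag{6}$$

Each maps $\Omega=\{\operatorname{Re}s>-\lambda\}$ conformally onto the unit disk, so $\Gamma_\lambda(G_r)=1$.

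**Theorem 1.** *Let $F$ be square and regular with $\Gamma_\lambda(F)\le M$, where $M>0$, and let $0\le r<\rho<1$. If $\lambda T>\Theta(\rho,r)$, then*

$$m_T(F)\ge\rho M\quad\Longrightarrow\quad m(F)>rM. \tag{7}$$

*In that case $F$ is a bijection of $L^p_{2e}$, and its inverse is causal with incremental gain $1/m(F)$. If $\lambda T\le\Theta(\rho,r)$, then (7) fails for $F=MG_r$.*

Within this class, nonlinearity, time variation, additional channels and higher order never require a longer horizon than a scalar first-order filter does. Since $\Theta(\rho,r)\le\pi/\sqrt{\rho^2-r^2}$, we also get

$$m_T(F)^2-\Big(\frac{\pi M}{\lambda T}\Big)^2\le m(F)^2\le m_T(F)^2 .$$

### B. Bounding the Whole Hull

The next result treats inner and outer boundaries together, and allows $P$ to be unstable.

**Theorem 2.** *Let $F=(D,N)$ be a factorization of $P$, and let $\Gamma_\lambda(F-F_0)\le M$ for some constant matrix $F_0$. Suppose that*

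$$\varepsilon=\frac{\pi\kappa M}{4\lambda T}<1.$$

*Then $\mathcal H_T(P)\subseteq\mathcal H(P)$, and every point of $\mathcal H(P)$ lies within chordal distance $\varepsilon$ of $\mathcal H_T(P)$. The constant $\pi/4$ cannot be reduced.*

In particular, enlarging $\mathcal H_T(P)$ by $\varepsilon$ gives a guaranteed outer bound on the hard SRG, which can be used in the separation theorem of [5].

## IV. Connection to the Nyquist Criterion

### A. Replacing the Encirclement Count

In [1], the soft SRG fixes the possible values of the radii, and poles and zeros decide which values occur. A window of known length can make this decision instead.

**Theorem 3.** *Let $F$ be square and regular, with $F0=0$, $\Gamma_\lambda(F)\le M$ and $m_{\rm s}(F)\ge\rho M>0$, where $0<\rho<1$. If*

$$\lambda T>\frac{(1-\rho)^2}{2\rho}, \tag{8}$$

*then*

$$m(F)=\begin{cases}m_{\rm s}(F)&\text{if }m_T(F)\ge\rho M,\\ 0&\text{otherwise.}\end{cases} \tag{9}$$

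*For every $T>0$ that violates (8), formula (9) fails for $F=MG_{-\rho}$.*

That $m$ is either $m_{\rm s}$ or zero follows from a classical causality argument [16], once invertibility is known. The substance of the theorem is the horizon (8).

**Corollary 1.** *Let $(D,N)$ be a factorization of $P$. For every $\alpha\in\mathbb R$,*

$$r_\alpha=\begin{cases}r_\alpha^{\rm s}&\text{if }m(N-\alpha D)>0,\\0&\text{otherwise,}\end{cases}\qquad R_\alpha=\begin{cases}R_\alpha^{\rm s}&\text{if }m(D)>0,\\ \infty&\text{otherwise.}\end{cases}$$

*Each condition fails if the corresponding soft minimum gain is zero, and is otherwise decided by Theorem 3.*

With (4), this determines $\mathcal H(P)$ exactly. Both $r_\alpha$ and $r_\alpha^{\rm s}$ are continuous in $\alpha$, so one test suffices on each interval where $r_\alpha^{\rm s}>0$.

For $D=I$ the rule is graphical. Take an open disk of radius $\rho M$ around $\alpha$ that misses the soft SRG, where $M\ge\Gamma_\lambda(P-\alpha I)$. If the window SRG still misses the disk at a horizon satisfying (8), it misses it at every horizon. Otherwise $\alpha$ lies in the closure of the hard SRG.

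### B. A Necessary and Sufficient Stability Test

Consider the loop $u=e-Ky$, $y=Pu$. Call it *stable* if it has a unique solution for each $e\in L_{2e}^p$, and $e\mapsto(u,y)$ is causal with finite incremental gain.

**Corollary 2.** *Let $(D,N)$ be a factorization of $P$, and let $K$ be regular with finite $\Gamma_\lambda$. Put $F=D+KN$ and let $M>0$ bound $\Gamma_\lambda(F)$. The loop is stable if and only if*

$$m_T(F)\ge\rho M\quad\text{and}\quad\lambda T>\Theta(\rho,0)$$

*for some $T>0$ and $\rho\in(0,1)$.*

Well-posedness is part of the conclusion, and no homotopy is needed. The factors may come from experiments with a different controller, as in the LTI validation method of [17].

### C. Use of Data

For a stable LTI factor, $m_{\rm s}$ is read from the frequency response, and $m_T$ is determined by the step responses on $[0,T]$. The only prior knowledge is the pair $(\lambda,M)$; neither an order bound nor a pole count is used. In Theorem 3, either $m_T\ge m_{\rm s}$ or $m_T<\rho M$, so choosing $\rho M<m_{\rm s}$ leaves room for measurement error.

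For a nonlinear system, $m_T$ is an infimum over all windows. The theorems bound the length of the experiments, not their number. Optimality refers to tests based on the stated gains and SRGs, since full response records can contain more information.

## V. Examples

### A. LTI Examples

Take $\lambda=M=1$ and a window gain $m_T\ge1/2$. The critical horizons are as follows.

| Additional knowledge | Conclusion | Valid exactly for | Worst case |
|---|---|---|---|
| none | $m>0$ | $T>\pi/(2\sqrt3)$ | $s/(s+2)$ |
| none | $m>1/4$ | $T>5\pi/8$ | $(5s+2)/(5s+8)$ |
| $m_{\rm s}\ge1/2$ | $m\ge1/2$ | $T>1/4$ | $(s-2)/(s+4)$ |

### B. An Unstable Nonlinear Example

Let $P$ be given by $\dot y=2y+\sin y+u$, $y(0)=0$, and put $w=u+5y$. Increments satisfy $\Delta\dot y=-a(t)\Delta y+\Delta w$ with $2\le a\le4$. With the weight $e^t$ this gives $\langle\Delta w,\Delta y\rangle_\tau\ge\|\Delta y\|_\tau^2$. Hence $\Gamma_1(N)\le1$ and $\Gamma_1(D)\le4$.

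On $L_2$ trajectories, $\langle\Delta u,\Delta y\rangle\le-\|\Delta y\|^2$. The soft SRG therefore lies in the disk $|z+\frac12|\le\frac12$, and $m_{\rm s}(D)\ge1/4$. By Theorem 3 with $\rho=1/16$, any horizon $T>225/32$ decides whether the hard SRG is bounded.

The linearization of $D$ at rest is $(s-3)/(s+2)$. It maps $5e^{3t}-2$ to the constant $3$, which gives $m_T(D)<1/4$ for $T\ge1$. Thus $R_\alpha=\infty$, although the soft SRG is bounded. Theorem 2 applies with $F_0=(1,0)$ and $\kappa=M=\sqrt{26}$, so that $\varepsilon=13\pi/(2T)$.

## VI. Conclusion

For regular square systems with an exponential memory bound, we found the exact horizons beyond which a window minimum gain certifies stability, a margin, or the minimum-phase property. Through factorizations, the results extend the radius formulas of [1] to unstable nonlinear systems, with finite-horizon tests in place of poles and zeros. How many windows must be sampled for a given nonlinear class is not addressed here.

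## Appendix: Proofs

A *linearization* of $F$ is a linear system $A$ such that, for some $w$ and all $v$, the quotient $(F(w+\epsilon v)-Fw)/\epsilon$ tends to $Av$ in every $L_2[0,\tau]$ as $\epsilon\to0$. Passing to the limit shows that $A$ inherits (1), (3), upper bounds on $\Gamma_\lambda$ and lower bounds on $m_T$. Lemmas 1 and 2 allow us to return from linearizations to $F$.

**Lemma 1.** *Let $F$ be square and regular with $c=m_T(F)>0$. Then $F$ is bijective, and its inverse is causal and regular. If also $\Gamma_0(F)<\infty$, there is $L$ such that inputs agreeing on $[0,t_0]$ satisfy*

$$\|\Delta w\|_{t_0+kT}\le L^k\|\Delta Fw\|_{t_0+kT},\qquad k=1,2,\dots \tag{10}$$

*Proof.* If two outputs agree on $[0,t]$, the window bound, applied on successive intervals, shows that the inputs agree there. So $F$ is injective and its inverse is causal.

Shrink $h$ in (1) so that $h\le T$ and $C\sqrt h<c$. Fix the input on $[0,t_0]$ and regard $F$ as a map on $L_2(I)$, where $I=[t_0,t_0+h]$. We show that this map is onto. Repeating this on consecutive intervals proves surjectivity.

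For $w\in L_2(I)$, $a\in\mathbb Q^p$ and an interval $J\subseteq I$, let $w^{J,a}$ equal $a$ on $J$ and $w$ elsewhere. Let $J_n(t)$ be the dyadic subinterval of generation $n$ that contains $t$, and put

$$f^n_w(t,a)=\big(Fw^{J_n(t),a}\big)(t).$$

By (1), $|f^n_w(t,a)-f^l_w(t,a)|\le C\|w-a\|_{L_2(J_n(t))}$ for $l>n$. Hence $f^n_w(\cdot,a)$ converges essentially uniformly to some $f_w(\cdot,a)$. Taking limits in (1) gives, for a.e. $t$ and all rational $a,a'$,

$$|f_w(t,a)-f_{w'}(t,a')|\le C\big(|a-a'|+\|w-w'\|_t\big), \tag{11}$$

as well as $|f_w(t,a)-(Fw)(t)|\le C|a-w(t)|$. Extend $f_w$ to real $a$ by continuity. Then $f_w(t,w(t))=(Fw)(t)$.

The inputs $w^{J,a}$ and $w^{J,a'}$ form a window ending with $J$. For $J$ of generation $n$, this gives

$$\int_J|f^n_w(t,a)-f^n_w(t,a')|^2dt\ge c^2|J||a-a'|^2.$$

Uniform convergence and Lebesgue's differentiation theorem yield, for a.e. $t$ and all $a,a'$,

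$$|f_w(t,a)-f_w(t,a')|\ge c|a-a'|. \tag{12}$$

Thus $f_w(t,\cdot)$ has closed range. The range is also open, by Brouwer's invariance of domain, so it is $\mathbb R^p$.

Given $e\in L_2(I)$, define the measurable function $\Psi w$ by $f_w(t,(\Psi w)(t))=e(t)$. By (12), $c|\Psi w-w|\le|e-Fw|$, so $\Psi w\in L_2(I)$. By (11) and (12), $c|\Psi w-\Psi w'|\le C\|w-w'\|$ almost everywhere. Hence $\Psi$ is a contraction, and its fixed point solves $Fw=e$.

The same two inequalities give

$$c|\Delta w(t)|\le|(\Delta Fw)(t)|+C\|\Delta w\|_t\le|(\Delta Fw)(t)|+(C/c)\|\Delta Fw\|_t$$

on $I$, so the inverse is regular.

Finally, let $t_k=t_0+kT$, and let $w_3$ equal $w_2$ before $t_k$ and $w_1$ afterwards. Then $(w_3,w_2,t_{k+1})$ is a window, and so

$$c\|\Delta w\|_{L_2[t_k,t_{k+1}]}\le\|\Delta Fw\|_{t_{k+1}}+\Gamma_0(F)\|\Delta w\|_{t_k}.$$

Induction gives (10) with $L=1+(1+\Gamma_0(F))/c$. ∎

**Lemma 2.** *Let $X$ and $Y$ be systems on $L_{2e}^p$ with finite $\Gamma_0$, where $Y$ is square and regular and $m_T(Y)>0$. Suppose that every linearization $(A_X,A_Y)$ of $(X,Y)$ satisfies $\|A_Xv\|_\tau\le k\|A_Yv\|_\tau$ for all $v,\tau$. Then $\|\Delta Xw\|_\tau\le k\|\Delta Yw\|_\tau$ for all $w_1,w_2,\tau$.*

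*Proof.* By Lemma 1, $S=Y^{-1}$ is regular and Lipschitz on each finite horizon. Suppose that $(S,XS)$ has a linearization $(B,E)$ at $e$. Then $B$ is regular and $m(B)\ge1/\Gamma_0(Y)$. By Lemma 1, $B$ has a causal inverse.

For $v=Bq$ we have $Se+\epsilon v=S(e+\epsilon q)+o(\epsilon)$ on every finite horizon. Since $X$ and $Y$ are Lipschitz, $(EB^{-1},B^{-1})$ is a linearization of $(X,Y)$ at $Se$. Therefore $\|Eq\|_\tau\le k\|q\|_\tau$.

We use the following theorem [18, Ch. 6]: a Lipschitz map between separable Hilbert spaces is Gateaux differentiable outside a Borel set that is null for every nondegenerate Gaussian measure, with any mean.

Let $g$ be a $p$-dimensional Brownian motion. Its law on each $L_2^p[0,n]$ is a nondegenerate Gaussian measure with full support. Fix $e_1,e_2$ and $\tau$. By Fubini's theorem, for almost every $g$ the system $(S,XS)$ has a linearization at $g+e_2+\theta\Delta e$ for almost every $\theta\in[0,1]$. Integrating along this segment gives

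$$\|XS(e_1+g)-XS(e_2+g)\|_\tau\le k\|\Delta e\|_\tau .$$

Let $\|g\|_\tau\to0$ and take $e_i=Yw_i$. ∎

The next lemma associates an LTI system with any input of a time-varying linear system. Transfer functions may now take values in a Hilbert space. As usual, one that is analytic and bounded by $\mu$ on the right half-plane has gain at most $\mu$ on every horizon.

**Lemma 3.** *Let $A$ be a linear system with $\Gamma_\lambda(A)\le M$, and let $\mathbb T$ be $[0,\tau]$ or $[0,\infty)$. The operator $A(s)=e^{-st}Ae^{st}$ on the complexified space $L_2(\mathbb T)$ is analytic and bounded by $M$ on $\Omega$.*

*For a real unit vector $v\in L_2(\mathbb T)$, let $G$ be the single-input LTI system with transfer function $G(s)=A(s)v$. Let $\chi:\mathbb R\to\mathbb R$ be continuous with compact support in $[0,\infty)$, and put $v_\sigma(t)=\chi(t-\sigma)v(t)$. Then, for every symmetric matrix $\Pi$,*

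$$\int_0^T\!\langle G\chi,\Pi G\chi\rangle\,d\theta=\int_{\mathbb R}\int_{t\in\mathbb T,\;t\le\sigma+T}(Av_\sigma)^\top\Pi(Av_\sigma)\,dt\,d\sigma. \tag{13}$$

*In particular, $m_T(G)\ge m_T(A)$.*

*Proof.* The bound follows from (2), because multiplication by $e^{j\omega t}$ is unitary. On $[0,\tau]$ the function $A(s)$ is entire. On $[0,\infty)$ it is a bounded strong limit of these functions, hence analytic on $\Omega$.

Define $\eta(\theta,t)=(Av_{t-\theta})(t)$, which vanishes for $\theta<0$ by causality. For compactly supported $v$, its Fourier transform in $\theta$ is

$$e^{-j\omega t}A\Big(\int e^{j\omega\sigma}v_\sigma\,d\sigma\Big)=\hat\chi(\omega)A(j\omega)v.$$

Thus $\eta=G\chi$, and this extends to all $v$ by continuity. The substitution $\sigma=t-\theta$ gives (13).

Since $v_\sigma$ vanishes before $\sigma$, each inner integral in (13) belongs to a $T$-window. For $\Pi=I$, the right-hand side is therefore at least

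$$m_T(A)^2\int_{\mathbb R}\int_{t\in\mathbb T,\;t\le\sigma+T}|v_\sigma|^2\,dt\,d\sigma=m_T(A)^2\|\chi\|_T^2.$$

The admissible $\chi$ are dense in $L_2[0,T]$. ∎

We now show that, for a given static gain, the filter (6) has the largest gain at every frequency.

**Lemma 4.** *Let $G$ be analytic on $\Omega$ with values in the complexification of a real Hilbert space. Suppose that $\|G\|\le1$, $G(\bar s)=\overline{G(s)}$ and $\|G(0)\|\le r<1$. Then $\|G(j\omega)\|\le|G_r(j\omega)|$ for all real $\omega$.*

*Proof.* Fix $\omega\ne0$, and put $\nu=\omega/\lambda$ and $\beta=\nu^2/(\nu^2+4)$. At $s=j\omega$ we have $\zeta=\beta(1+2j/\nu)$, $|\zeta|^2=\beta$, and

$$1-|G_r|^2=\frac{(1-r^2)(1-\beta)}{1+2r\beta+r^2\beta}. \tag{14}$$

This decreases with $r$, so we may assume $G(0)=re$ for a real unit vector $e$. With $g=\langle G,e\rangle$, define

$$k=\frac{(g-r)e+\sqrt{1-r^2}\,(G-ge)}{1-rg}.$$

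Direct calculation gives $k(0)=0$ and

$$1-\|G\|^2=\frac{(1-r^2)(1-\|k\|^2)}{|1+r\langle k,e\rangle|^2}. \tag{15}$$

Thus $\|k\|\le1$. By Schwarz's lemma, $k=\zeta\phi$ with $\|\phi\|\le1$ and $\phi(\bar s)=\overline{\phi(s)}$.

Write $\phi(j\omega)=x+jy$ with $x,y$ real, and set

$$x_1=\langle x,e\rangle,\quad y_1=\langle y,e\rangle,\quad \delta=1-\|x\|^2-\|y\|^2,\quad\delta_1=1-x_1^2-y_1^2.$$

Since $\|\phi\|\le1$, the Pick kernel $(1-\langle\phi(s),\phi(s')\rangle)/(s+\bar s'+2\lambda)$ is positive semidefinite [19]. Its determinant at the points $\pm j\omega$ gives

$$(\delta+2\|y\|^2)^2+4\langle x,y\rangle^2\le(1+\nu^2)\delta^2 .$$

Equivalently, $4\langle y,Qy\rangle\le\nu^2\delta^2$, where $Q=\delta I+W$ and $W=xx^\top+yy^\top$.

We claim that $4y_1^2\le\nu^2\delta\delta_1$. If $\delta=0$, then $y=0$. Otherwise, $\operatorname{tr}W=1-\delta$ gives $Q\preceq I$, and therefore $\delta Q^{-1}=I-WQ^{-1}\preceq I-W$. The Cauchy–Schwarz inequality now gives

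$$4y_1^2\le4\langle y,Qy\rangle\langle e,Q^{-1}e\rangle\le\nu^2\delta\delta_1 .$$

Using the claim and $x_1\le1$, we obtain

$$\begin{aligned}|1+r\langle k,e\rangle|^2&=1+2r\beta(x_1-2y_1/\nu)+r^2\beta(1-\delta_1)\\&\le1+2r\beta+r^2\beta+\beta\big(2r\sqrt{\delta\delta_1}-r^2\delta_1\big)\\&\le1+2r\beta+r^2\beta+\beta\delta .\end{aligned}$$

Also $1-\|k\|^2=1-\beta+\beta\delta$. Adding $\beta\delta$ to the numerator and denominator of a fraction in $[0,1]$ does not decrease it. Hence (15) is at least (14). ∎

**Lemma 5.** *Let $0<\rho<1$.*

*(a) For $0\le r<\rho$, we have $m_T(G_r)\ge\rho$ if and only if $\lambda T\le\Theta(\rho,r)$.*

*(b) For $-1<r\le-\rho$, the inequality $m_T(G_r)\ge\rho$ implies $\lambda T\le(1-\rho)^2/(2\rho)$. For $r=-\rho$, the converse holds too.*

*Proof.* With $b=2\lambda/(1+r)$, the trajectories of $G_r$ are $u=\dot x+bx$ and $y=\dot x+rbx$, where $x(0)=0$. Therefore

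$$\frac{\|y\|_T^2-\rho^2\|u\|_T^2}{1-\rho^2}=\int_0^T(\dot x^2-qx^2)\,dt-c\,x(T)^2, \tag{16}$$

where

$$q=b^2\frac{\rho^2-r^2}{1-\rho^2},\qquad c=b\frac{\rho^2-r}{1-\rho^2},\qquad\sqrt{c^2+q}=\frac{\rho b(1-r)}{1-\rho^2}.$$

(a) Here $q=\omega^2$ with $\omega>0$. For $\omega T<\pi$ and given $x(T)$, the integral is minimized by a multiple of $\sin\omega t$, with value $\omega\cot(\omega T)x(T)^2$. So (16) is nonnegative for all $x$ exactly when $\omega T\le\arccos(c/\sqrt{c^2+q})$. Horizons with $\omega T\ge\pi$ also fail, because $m_T$ is nonincreasing in $T$. Substitution gives (5).

(b) Here $q=-k^2$ with $k\ge0$, and $c>0$. The condition is now $k\coth kT\ge c$, read as $1/T\ge c$ when $k=0$. Since $k^2\coth^2kT\le k^2+T^{-2}$, it implies

$$\lambda T\le\frac{\lambda}{\sqrt{c^2+q}}=\frac{(1-\rho^2)(1+r)}{2\rho(1-r)}\le\frac{(1-\rho)^2}{2\rho}.$$

For $r=-\rho$ we have $k=0$, and every step is reversible. ∎

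**Proof of Theorem 1.** Scale so that $M=1$, and assume $m_T(F)\ge\rho$. By continuity, there is $r'\in(r,\rho)$ with $\lambda T>\Theta(\rho,r')$.

Suppose that a linearization $A$ satisfies $\|Av\|_\tau\le r'$ for some $v$ with $\|v\|_\tau=1$. The transfer function $G$ of Lemma 3 then has $m_T(G)\ge\rho$, and it satisfies the hypotheses of Lemma 4 with $r'$.

Since $r'>0$, the function $G/G_{r'}$ is analytic and bounded on the closed right half-plane. By Lemma 4 its norm is at most one on the imaginary axis, and hence on the whole half-plane. Consequently

$$\rho\|\chi\|_T\le\|G\chi\|_T\le\|G_{r'}\chi\|_T\quad\text{for all }\chi,$$

which contradicts Lemma 5(a).

Thus every linearization has $m(A)\ge r'$. Lemma 2 with $X=I$ and $Y=F$ gives $m(F)\ge r'>r$, and Lemma 1 gives invertibility.

For optimality, use Lemma 5(a) together with $m(G_r)=r$, which follows from [1, Prop. 3]. ∎

**Proof of Theorem 2.** The inclusion $\mathcal H_T\subseteq\mathcal H$ is immediate. We identify points with normalized Gram matrices. Since $D$ is onto and causal, increments of $F$ generate $\mathrm{SRG}_e(P)$, and its window increments give points of $\mathrm{SRG}_T(P)$.

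*Step 1: generators.* Call a nonzero pair a *generator* if it is a window increment of $F$, or has the form $(Av)_\tau$ for a linearization $A$ of $F$. We claim that $\mathcal H(P)$ lies in the closed convex hull of the points of the generators.

If not, some point of $\mathrm{SRG}_e(P)$ is strictly separated from that hull by a symmetric $2\times2$ matrix, which must be indefinite. Diagonalizing it gives a rotation $(X,Y)$ of $(D,N)$ and a number $k>0$. The inequality $\|X\text{-component}\|\le k\|Y\text{-component}\|$ then holds for all generators and fails for some increment of $F$. By (3), $m_T(Y)\ge1/(\kappa\sqrt{1+k^2})>0$. This contradicts Lemma 2.

*Step 2: localization.* Let $\mathcal C$ be the closed convex cone of Gram matrices generated by $\mathcal H_T(P)$. We realize the Gram matrix of each generator by a pair $\xi$ for which there is a pair $\xi'$, with Gram matrix in $\mathcal C$, such that

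$$\|\xi'-\xi\|\le\varepsilon\|\xi\|. \tag{17}$$

For a window increment, take $\xi'=\xi$.

For $(Av)_\tau$ with $\|v\|_\tau=1$, take $G$ from Lemma 3. Let $\chi(\theta)=\sqrt{2/T}\sin(\pi\theta/2T)$ on $[0,2T]$, and zero elsewhere. In $L_2([0,T];L_2[0,\tau])$, put $\xi=\chi\,G(0)$ and $\xi'=G\chi$. Since $\|\chi\|_T=1$, the pair $\xi$ has the required Gram matrix, and $\|\xi\|\ge1/\kappa$ by (3). By (13), the Gram matrix of $\xi'$ lies in $\mathcal C$.

The function $G-F_0v$ is bounded by $M$ on $\Omega$. Mapping $\Omega$ to the disk and applying Cauchy's estimate gives $\|G'(s)\|\le M/(2\operatorname{Re}s+2\lambda)$. Hence $G(s)-G(0)=sH(s)$ with $\|H\|\le M/(2\lambda)$ on the right half-plane, and

$$\|\xi'-\xi\|=\|H\dot\chi\|_T\le\frac{M}{2\lambda}\cdot\frac{\pi}{2T}\le\varepsilon\|\xi\|.$$

Gram matrices add under direct sums, and weighted direct sums preserve (17). So (17) is available for every finite convex combination of generators.

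*Step 3: distance.* Let $z=z(\xi)=a+jb$ and $z'=z(\xi')$. Viewed as a map on $\mathbb R^2$, the normalized pair $\xi/\|\xi\|$ equals $VS$, where $V$ is a contraction and

$$S=\frac1{\sqrt{1+|z|^2}}\begin{pmatrix}1&a\\0&b\end{pmatrix}.$$

Factor $\xi'$ in the same way. Then $\cos\angle(\xi,\xi')$ is at most the nuclear norm of $S'S^\top$. For a $2\times2$ matrix $(n_{ik})$ with nonnegative determinant, this norm is $\sqrt{(n_{11}+n_{22})^2+(n_{12}-n_{21})^2}$. Therefore

$$\cos\angle(\xi,\xi')\le\frac{|1+z\bar z'|}{\sqrt{(1+|z|^2)(1+|z'|^2)}}=\sqrt{1-d(z,z')^2}.$$

Infinite points are covered by continuity. By (17), $\cos\angle(\xi,\xi')\ge\sqrt{1-\varepsilon^2}$, so $d(z,z')\le\varepsilon$. Since $\mathcal H_T(P)$ is compact, the bound passes to the closure in Step 1.

*Step 4: optimality.* Take $P=MG_0$, $F=(1,P)$, $F_0=(1,0)$ and $\kappa=1$. Then $0\in\mathcal H(P)$. By Lemma 5(a), $\mathcal H_T(P)$ misses the disk $|z|<M\rho_T$, where $\Theta(\rho_T,0)=\lambda T$. Finally, $\rho_T\sim\pi/(4\lambda T)$ as $T\to\infty$. ∎

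**Proof of Theorem 3.** Scale so that $M=1$.

*Step 1: the alternative.* Suppose $m(F)>0$. By Lemma 1, for any $w_1,w_2,\tau$ we can define

$$w_i'=F^{-1}\big((Fw_i)_\tau\big). \tag{18}$$

These signals lie in $L_2$ and agree with $w_i$ on $[0,\tau]$. Hence

$$m_{\rm s}(F)\|\Delta w\|_\tau\le m_{\rm s}(F)\|\Delta w'\|\le\|\Delta Fw\|_\tau,$$

and so $m(F)=m_{\rm s}(F)$. If $m_T(F)<\rho$, then $m(F)<m_{\rm s}(F)$, which forces $m(F)=0$.

It remains to show that $m_T(F)\ge\rho$ implies $m(F)>0$. By Lemma 2, it suffices to prove $m(A)\ge\rho$ for every linearization $A$.

*Step 2: the soft gain of $A$.* Let $A$ be taken at $w$, let $v$ be supported in $[0,\tau_0]$, and let $\tau>\tau_0$. Apply the soft bound to $w_\tau$ and $w_\tau+\epsilon v$, and estimate the output after $\tau$ using $\Gamma_\lambda(F)\le1$. Letting $\epsilon\to0$ gives

$$\rho\|v\|\le\|Av\|_\tau+e^{-\lambda(\tau-\tau_0)}\|v\|.$$

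Letting $\tau\to\infty$ and using density, we get $m_{\rm s}(A)\ge\rho$.

*Step 3: invertibility.* Consider $A(s)$, for real $s\ge0$, in the Banach algebra of bounded causal operators on $L_2[0,\infty)$. Partition time into intervals of length $T$. By Lemma 1 and (10), the $(k,l)$ block of $e^{-st}A^{-1}e^{st}$ vanishes for $k<l$, and otherwise has norm at most $L^{k-l+1}e^{-s(k-l-1)T}$. Hence $A(s)$ is invertible in this algebra when $e^{sT}>L$.

Suppose that $A(s)$ fails to be invertible for some $s\ge0$, and let $s_0$ be the largest such value. Then $\|A(s)^{-1}\|\to\infty$ as $s\downarrow s_0$. So there are real unit vectors $v_n$ with $\epsilon_n=\|A(s_0)v_n\|\to0$.

Put $r=-s_0/(s_0+2\lambda)$, so that $G_r(s_0)=0$. By Schwarz's lemma,

$$A(s)v_n=A(s_0)v_n+G_r(s)H_n(s),\qquad\|H_n\|\le1+\epsilon_n\ \text{ on }\Omega .$$

At $s=0$, Step 2 gives $\rho\le\epsilon_n+|r|(1+\epsilon_n)$. Hence $r\le-\rho$. Moreover, Lemma 3 gives

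$$\rho\|\chi\|_T\le\epsilon_n\|\chi\|_T+(1+\epsilon_n)\|G_r\chi\|_T$$

for all $\chi$. Hence $m_T(G_r)\ge\rho$. By Lemma 5(b), this contradicts (8).

Thus $A=A(0)$ has a bounded causal inverse. Its norm is at most $1/\rho$ by Step 2, and causality gives $m(A)\ge\rho$.

*Step 4: optimality.* The filter $G_{-\rho}$ has $m_{\rm s}=\rho$ and a zero in the open right half-plane, so $m=0$ by [1, Prop. 3]. By Lemma 5(b), it has $m_T\ge\rho$ whenever (8) fails. ∎

**Proof of Corollary 1.** Write $u=Dw$ and $y=Nw$. Soft points are limits of hard points, so $r_\alpha\le r_\alpha^{\rm s}$ and $R_\alpha\ge R_\alpha^{\rm s}$.

Let $m(N-\alpha D)>0$, and apply (18) to $F=N-\alpha D$. The resulting trajectories $(u_i',y_i')$ lie in $L_2$, and

$$r_\alpha^{\rm s}\|\Delta u\|_\tau\le r_\alpha^{\rm s}\|\Delta u'\|\le\|\Delta y'-\alpha\Delta u'\|=\|\Delta y-\alpha\Delta u\|_\tau .$$

Thus $r_\alpha=r_\alpha^{\rm s}$. If $m(D)>0$, applying (18) to $F=D$ gives in the same way

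$$\|\Delta y-\alpha\Delta u\|_\tau\le R_\alpha^{\rm s}\|\Delta u'\|=R_\alpha^{\rm s}\|\Delta u\|_\tau.$$

Conversely, $r_\alpha>0$ bounds $\|(\Delta u,\Delta y)\|_\tau$ by a multiple of $\|\Delta y-\alpha\Delta u\|_\tau$, so (3) gives $m(N-\alpha D)>0$. Likewise, $R_\alpha<\infty$ and (3) give $m(D)>0$. ∎

**Proof of Corollary 2.** The solutions of the loop are exactly the pairs $(Dw,Nw)$ with $Fw=e$. If the test holds, Theorem 1 with $r=0$ provides a causal inverse of $F$ with finite incremental gain, so the loop is stable.

If the loop is stable, (3) gives $m(F)>0$. Choose $\rho\in(0,1)$ with $\rho M\le m(F)$, and any $T>\Theta(\rho,0)/\lambda$. ∎
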